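# Causal Theories Beyond Graphs: The Independence Structures of Markov Categories with Conditionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Fong asked whether theories more general than those of directed acyclic graphs might have models, in some category, that satisfy a prescribed set of conditional independences and no others. In this paper we answer the question for Markov categories with conditionals. We show that a set of independence statements on finitely many variables is realised exactly in such a category if and only if it is closed under the conditional product calculus of Dawid and Studený, extended by renaming of variables. We then develop a method for constructing categories with conditionals from formal densities. For graphoids whose statements condition on at most one variable, this reduces the calculus to a single rule about paths. It also shows that every small dagger category is faithfully represented, identities aside, by couplings and Bayesian inversion. We deduce that realisability is $\Pi^0_1$-complete, and that a four-variable rule valid for all probability distributions and all relations does not follow from the existence of conditionals. We also show that the proportion of semigraphoids that are realisable tends to zero as the number of variables grows.

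## Introduction

A doctor who has seen a blood test may have no further use for the symptom that prompted it, and a forecaster who knows today's weather may learn nothing from yesterday's. Judgements of this kind are conditional independences, and a Bayesian network stores many of them in a single graph. Most patterns of independence, however, have no graph.

At the close of the dissertation introducing causal theories, Fong [7] suggested that categories might fill this gap. Given a set of conditional independences, one would look for a generalised causal theory whose models in a suitable category satisfy these and no others. It is easy to write down a theory imposing the independences. The difficulty is to find a category in which all the unwanted ones fail. The question is therefore also one about the strength of categorical probability: which inferences between independences can be justified by string diagrams and conditioning?

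### Overview of the literature

We draw on three lines of work. The first is the theory of Markov categories, developed after Fong's work by Cho and Jacobs [2] and Fritz [8]. When conditionals exist, independence in these categories obeys the semigraphoid axioms, and Fritz and Klingler [9] have proved a categorical $d$-separation theorem.

The second is the logic of conditional independence. The semigraphoid axioms go back to Dawid [3] and to Pearl and Paz [14], who conjectured their completeness. Studený [21] showed that no finite list of such rules suffices for probability, as Sagiv and Walecka [17] had done for relations. Implication was proved undecidable for relations by Herrmann [10], and for discrete random variables by Li [12] and by Kühne and Yashfe [11]. These results concern one category at a time. We borrow from the last three the strategy of reducing from a word problem. Boege, Bolt and Studený [1] study the further rules obtained by making conditionally independent copies of variables.

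The third treats the gluing of distributions as a primitive operation. Its axioms are due to Dawid and Studený [4], and reappear in Flori and Fritz [6]. Related notions are the stationary independence of Tent and Ziegler [24] and the atomic sheaf logic of Simpson [19]. Stein [20] obtains structure of this kind from suitable Markov categories with conditionals. Our completeness proof requires a passage in the opposite direction.

### Outline

Chapter 1 fixes notation and makes Fong's question precise. Chapter 2 builds a Markov category from any system of conditional products, which yields a complete calculus. Chapter 3 constructs such systems from formal densities. Chapter 4 uses them to find explicit criteria for realisability and to determine its complexity.

### New contributions

Call a set of independence statements *realisable* if it is exactly the set holding in some state of some Markov category with conditionals. We prove the following.

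1. A set is realisable if and only if it is closed under the calculus of conditional products with renaming (Theorem 2.5).
2. A graphoid whose statements condition on at most one variable is realisable if and only if it obeys one rule about paths (Theorem 4.3). For these graphoids, asking for all conditionals imposes no more constraints than asking for the conditionals of the given state.
3. Every small dagger category has a faithful representation by couplings that preserves composition and takes the dagger to Bayesian inversion. It does not preserve identities (Theorem 3.5).
4. Realisability is $\Pi^0_1$-complete, and implication in all Markov categories with conditionals is $\Sigma^0_1$-complete (Theorem 4.9). Asymptotically, almost no semigraphoid is realisable (Theorem 4.7).

The main tool is Theorem 3.3, which extends a partially defined summation on formal densities to a total one without identifying any of the given densities.

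## 1. Preliminaries on Markov Categories

In this chapter we recall the language we need. Further detail may be found in [2, 8].

### 1.1 States and conditionals

**Definition 1.1 (Markov category, conditionals).** A *Markov category* is a symmetric monoidal category whose unit $I$ is terminal and whose objects carry commutative comonoids $(\mathrm{copy},\mathrm{del})$ compatible with $\otimes$. It *has conditionals* if for every $f:A\to B\otimes C$, with marginal $f_1:A\to B$, there is a map $c:B\otimes A\to C$ such that
$$f=(\mathrm{id}_B\otimes c)\circ(\mathrm{copy}_B\otimes \mathrm{id}_A)\circ(f_1\otimes \mathrm{id}_A)\circ\mathrm{copy}_A .$$

Fix a set $N$ of *sorts* and a countably infinite supply of *variables* of each sort. We write $\bar x$ for the sort of $x$, and regard each $i\in N$ as one of the variables of sort $i$. Juxtaposition of sets and variables denotes union. A *renaming* is a sort-preserving bijection between sets of variables.

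Given objects $D_i$ for $i\in N$, put $D_X=\bigotimes_{x\in X}D_{\bar x}$ for each finite set $X$ of variables. A *state on $X$* is a map $p:I\to D_X$, and $p|_Y$ is its marginal on $Y\subseteq X$.

Suppose $Z\subseteq X$, the set $Y$ is disjoint from $X$, and $k:D_Z\to D_Y$. We write $p\rhd k$ for the state on $XY$ obtained by copying the outputs $Z$ of $p$ and feeding the copies to $k$. The string diagrams give
$$(p\rhd k)|_{WY'}=p|_W\rhd k|_{Y'}\qquad(Z\subseteq W\subseteq X,\ Y'\subseteq Y),\tag{1.1}$$
and, when $k$ and $l$ both read only variables of $X$,
$$p\rhd k\rhd l=p\rhd l\rhd k.\tag{1.2}$$

**Lemma 1.2.** *Suppose $p=p|_Z\rhd l$ for some $l$. If $p|_Z\rhd k=p|_Z\rhd k'$, then $p\rhd k=p\rhd k'$.*

*Proof.* By (1.2), $p\rhd k=p|_Z\rhd k\rhd l=p|_Z\rhd k'\rhd l=p\rhd k'$. ∎

### 1.2 Independence structures

Whenever we discuss independence statements, $N$ is finite.

**Definitions 1.3 (Statement, semigraphoid, graphoid).** A *statement* $(i,j|K)$ consists of an unordered pair of distinct elements $i,j\in N$ and a set $K\subseteq N\setminus ij$. It has *order* $|K|$ and *lies on* the set $Kij$. We abbreviate $(i,j|\varnothing)$ to $(i,j)$. A set of statements is a *semigraphoid* if it is closed under the rule
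$$(i,j|K),\ (i,h|Kj)\ \Longrightarrow\ (i,h|K),\ (i,j|Kh),$$
and a *graphoid* if it is also closed under the intersection rule
$$(i,j|Kh),\ (i,h|Kj)\ \Longrightarrow\ (i,j|K),\ (i,h|K).$$

Under the semigraphoid axioms, independences between sets of variables are conjunctions of such statements [22, Lemma 2.2].

**Definition 1.4 (Conditional independence).** The statement $(i,j|K)$ *holds* in a state $\psi$ on $N$ if $\psi|_{Kij}=\psi|_K\rhd k\rhd l$ for some $k:D_K\to D_i$ and $l:D_K\to D_j$.

Call $\psi$ *disintegrable* if for all $Z\subseteq X\subseteq N$ there is a map $k$ with $\psi|_X=\psi|_Z\rhd k$. In a category with conditionals every state is disintegrable. If $\psi$ is disintegrable and $c$ is any map with $\psi|_{Kj}=\psi|_K\rhd c$, then
$$(i,j|K)\text{ holds in }\psi\iff\psi|_{Kij}=\psi|_{Ki}\rhd c.\tag{1.3}$$
For the forward direction, Lemma 1.2 lets us replace $l$ by $c$. For the converse, disintegrate $\psi|_{Ki}$.

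### 1.3 The causal theory of a set of statements

Given a set $S$ of statements, let $\mathcal C_S$ be the Markov category generated by objects $i\in N$, a prior $\psi$ on $N$, and a mechanism $[Y|Z]$ for each pair of disjoint subsets of $N$, subject to
$$\psi|_{ZY}=\psi|_Z\rhd[Y|Z],\qquad \psi|_{Kij}=\psi|_{Ki}\rhd[j|K]\quad\text{for }(i,j|K)\in S.$$
By (1.3), a model of $\mathcal C_S$ in a Markov category is a disintegrable state satisfying $S$, together with a choice of its conditionals. Fong's question is whether some model satisfies nothing more.

**Definition 1.5 (Realisability).** A set $S$ is *weakly realisable* if it is exactly the set of statements holding in some disintegrable state of some Markov category. It is *realisable* if the category can be chosen to have conditionals.

It would be equivalent to ask that each statement outside $S$ fail in some model, since we may take the product of the categories concerned.

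## 2. Conditional Products

Two distributions that agree on their common variables can be glued, by making them independent given those variables. We show here that this operation accounts for all the independence reasoning available in Markov categories with conditionals.

### 2.1 Systems of laws

**Definition 2.1 (System of laws).** A *system of laws* $P$ assigns to each finite set $X$ of variables a set $P(X)$ of *laws on $X$*. We require that $P(\varnothing)$ be a singleton and that each $P(\{x\})$ be nonempty. There are three operations:

- a renaming $X\to X'$ carries laws on $X$ to laws on $X'$;
- a law $p$ on $X$ has a marginal $p|_Y$ on each $Y\subseteq X$;
- laws $p$ on $X$ and $q$ on $Y$ with $p|_{X\cap Y}=q|_{X\cap Y}$ have a *conditional product* $p\bowtie q$ on $XY$.

For such $p$ and $q$, and for $X\cap Y\subseteq Z\subseteq Y$, we require the following.

- **(L0)** Renaming and marginalisation are functorial, and renaming commutes with marginals and conditional products.
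- **(L1)** $p\bowtie q=q\bowtie p$ and $(p\bowtie q)|_X=p$.
- **(L2)** $(p\bowtie q)|_{XZ}=p\bowtie (q|_Z)$.
- **(L3)** $(p\bowtie (q|_Z))\bowtie q=p\bowtie q$.

Apart from renaming, these are essentially the axioms of [4]. For subsets $A,B,C$ of the variables of a law $r$, not necessarily disjoint, write $A\perp B\mid C$ if
$$A\cap B\subseteq C\quad\text{and}\quad r|_{ABC}=r|_{AC}\bowtie r|_{BC}.$$

**Lemma 2.2.** *The relation $A\perp B\mid C$ is symmetric in $A$ and $B$, and holds whenever $B\subseteq C$. Moreover,*
$$A\perp BB'\mid C\iff A\perp B\mid C\ \text{ and }\ A\perp B'\mid BC.$$

*Proof.* The first two claims follow from (L1). In the last, the conditions on intersections on the two sides are equivalent, so assume them. Put $p=r|_{AC}$, $q=r|_{BB'C}$ and $Z=BC$.

If $r|_{ABB'C}=p\bowtie q$, then (L2) gives $r|_{ABC}=p\bowtie(q|_Z)$, and (L3) gives $r|_{ABB'C}=r|_{ABC}\bowtie q$. Conversely, these two equations and (L3) give $r|_{ABB'C}=p\bowtie q$. ∎

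**Proposition 2.3.** *Let $D_i$, for $i\in N$, be objects of a Markov category with conditionals, each admitting a state. Then the states on finite sets of variables form a system of laws. In it, $i\perp j\mid K$ is equivalent to $(i,j|K)$.*

*Proof.* Let $p$ and $q$ have common marginal $m$ on $X\cap Y$. Write $p=m\rhd l$ and $q=m\rhd k$, and define $p\bowtie q=p\rhd k$. By (1.2) this also equals $q\rhd l$, so it is symmetric and depends on neither choice.

Axiom (L0) is immediate, and (1.1) gives (L2) and the rest of (L1). For (L3), write $q|_Z=m\rhd k_1$ and $q=q|_Z\rhd k_2$. We may take $k$ to be the map that runs $k_1$ and then $k_2$, so both sides equal $p\rhd k_1\rhd k_2$. The last claim is (1.3). ∎

### 2.2 The category associated to a system of laws

A system of laws supplies states but no other morphisms. To obtain these, we allow a mechanism to depend on the law of its input.

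**Theorem 2.4.** *Every system of laws $P$ embeds in the system of states of a Markov category with conditionals. The embedding preserves renamings, marginals and conditional products.*

*Proof.* Let $r$ be a law and $x$ a list of its variables, with repetitions allowed. We use the same letter for a list and its set of entries. The *type* $\mathrm{tp}(x)$ is the pair $(x,r|_x)$, taken up to renaming. Types and independences do not change when $r$ is extended to further variables.

The objects of our category are the finite lists of sorts, with concatenation as monoidal product. A morphism $f:s\to t$ is a function assigning to each type $\alpha$ of sort $s$ a type $f(\alpha)$ of sort $st$ that extends $\alpha$. Every type has extensions of any given sort, obtained by taking conditional products with laws on fresh variables.

*Drawing variables.* Within a law, let $U$ be a set of variables containing $x$. Write $x\xrightarrow{f}_U y$, and say that $y$ is *drawn from $x$ by $f$ over $U$*, if
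$$\mathrm{tp}(xy)=f(\mathrm{tp}(x))\quad\text{and}\quad y\perp U\mid x.$$
By Lemma 2.2, this persists when $U$ is replaced by a subset containing $x$.

Any law $r$ on $U$ extends to one containing such a $y$. Indeed, represent $f(\mathrm{tp}(x))$ by a pair $(xy,q)$ in which the entries of $y$ outside $x$ are fresh, and take $r\bowtie q$.

This extension is unique up to renaming. For if $x\xrightarrow{f}_U y$, then $U\cap xy=x$ and the law on $Uy$ is the conditional product of those on $U$ and $xy$. Renamings of the two parts that agree on $x$ therefore combine to a renaming of the whole.

We may thus define composites and monoidal products by
$$(g\circ f)(\mathrm{tp}(x))=\mathrm{tp}(xz),\qquad\text{where }x\xrightarrow{f}_x y\text{ and }y\xrightarrow{g}_{xy}z,$$
$$(f\otimes f')(\mathrm{tp}(xx'))=\mathrm{tp}(xx'yy'),\qquad\text{where }x\xrightarrow{f}_{xx'}y\text{ and }x'\xrightarrow{f'}_{xx'y}y'.$$

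A *wiring* $\theta$ forms a list $\theta x$ from $x$ by permuting, repeating and omitting positions. It defines the morphism $\mathrm{tp}(x)\mapsto\mathrm{tp}(x,\theta x)$, and $x\xrightarrow{\theta}_U y$ holds exactly when $y=\theta x$. We take the identities, swaps and comonoid maps to be the evident wirings.

*Two rules.* We claim the following.

**(a)** If $x\xrightarrow{f}_U y$ and $y\xrightarrow{g}_{Uy}z$, then $x\xrightarrow{g\circ f}_U z$.

**(b)** If $x,x'\subseteq U$, $x\xrightarrow{f}_U y$ and $x'\xrightarrow{f'}_{Uy}y'$, then $xx'\xrightarrow{f\otimes f'}_U yy'$. The two draws may also be exchanged: $x'\xrightarrow{f'}_U y'$ and $x\xrightarrow{f}_{Uy'}y$.

The conditions on types follow by shrinking $U$. The independences follow from Lemma 2.2, as we now check.

For (a), $z\perp Uy\mid y$ gives $U\perp z\mid xy$. Together with $U\perp y\mid x$, this gives $U\perp yz\mid x$, and hence $U\perp z\mid x$.

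For (b), the hypotheses give $U\perp y\mid xx'$ and $U\perp y'\mid xx'y$, hence $U\perp yy'\mid xx'$. They also give $y'\perp U\mid x'$ and $y\perp y'\mid U$. The latter combines with $y\perp U\mid x$ to give $y\perp Uy'\mid x$.

*The axioms.* Two parallel morphisms are equal if, for each input type, they draw the same list in some law. Associativity and unitality of $\circ$ and $\otimes$ follow by drawing the relevant lists in turn, each over all its predecessors, and applying (a) or (b).

For the interchange law, draw $y,y',z,z'$ in that order by $f,f',g,g'$. Then $zz'$ is drawn from $xx'$ by $(g\otimes g')\circ(f\otimes f')$. Exchanging the draws of $y'$ and $z$ shows that it is also drawn by $(g\circ f)\otimes(g'\circ f')$.

Naturality of the swap is the exchange in (b). The remaining symmetry and comonoid axioms are equations between wirings, and hold because both sides produce the same list. The empty list is terminal, since a morphism into it must send each type to itself. We therefore have a Markov category.

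*Conditionals.* Let $f:a\to st$ have marginal $f_1:a\to s$. Define $c:sa\to t$ as follows. If $\mathrm{tp}(xy)=f_1(\mathrm{tp}(x))$, put $c(\mathrm{tp}(yx))=\mathrm{tp}(yxz)$, where $\mathrm{tp}(xyz)=f(\mathrm{tp}(x))$. On other types choose any extension.

Whenever $x\xrightarrow{f}_x yz$, we now have $x\xrightarrow{f_1}_x y$ and $yx\xrightarrow{c}_{xy}z$. By (a) and (b), the composite in Definition 1.1 draws $yz$ from $x$, and so equals $f$.

*The embedding.* There is one type of empty sort, so states are types. Send $p\in P(X)$ to the type of a list of $X$ without repetitions. This is injective and preserves renamings and marginals.

Given $p\bowtie q$, let $z$ list $X\cap Y$ and $y$ list $Y\setminus X$. Choose a morphism $k$ with $k(\mathrm{tp}(z))=\mathrm{tp}(zy)$. Then $z\xrightarrow{k}_X y$ in the law $p\bowtie q$. Hence $q=q|_z\rhd k$ and $p\bowtie q=p\rhd k$ as states, as required. ∎

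### 2.3 A complete calculus

Let $S$ be a set of statements. We generate *terms*, each on a finite set of variables, and equations between them.

The symbol $\psi$ is a term on $N$. Renamings and marginals of terms are terms. The expression $t\bowtie t'$ is a term once the marginals of $t$ and $t'$ on their common variables have been proved equal.

Equations are derived by equational reasoning from (L0)–(L3), from the equality of all terms on $\varnothing$, and from
$$\psi|_{Kij}=\psi|_{Ki}\bowtie\psi|_{Kj}\tag{2.1}$$
for each $(i,j|K)\in S$. We write $S\vdash\sigma$ if equation (2.1) for the statement $\sigma$ is derivable. This relation is recursively enumerable.

**Theorem 2.5.** *For every set $S$ of statements, the set $\{\sigma:S\vdash\sigma\}$ is realisable. Moreover:*

1. *$S\vdash\sigma$ if and only if $\sigma$ holds in every state satisfying $S$, in every Markov category with conditionals;*
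2. *$S$ is realisable if and only if it is closed under $\vdash$.*

*Proof.* The terms modulo derivable equality form a system of laws. In it, $\psi$ satisfies (2.1) for exactly the derivable statements. Theorem 2.4 and Proposition 2.3 turn $\psi$ into a state in which exactly these statements hold.

Conversely, by Proposition 2.3, any derivation can be interpreted at any state satisfying $S$ in a category with conditionals. Both numbered claims follow. ∎

## 3. Formal Densities

To show that a particular statement is not derivable, we need systems of laws that we can compute in. Positive densities form such a system, with $p\bowtie q=pq/p|_{X\cap Y}$. Verifying this uses only multiplication, division and a few rules for summing out a variable. In this chapter we keep just those rules, which are close to the axioms of Shenoy and Shafer [18].

### 3.1 Summation systems

Let $\mathcal P$ be a set of *primes*, acted on by the sort-preserving permutations that move finitely many variables. Suppose each prime $e$ is assigned, equivariantly, a finite set $\mathrm{var}(e)$ of variables, and that a permutation fixing $\mathrm{var}(e)$ pointwise fixes $e$. We say that $e$ *contains* these variables.

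Let $G$ be the free abelian group on $\mathcal P$, written multiplicatively. The *primes of* $g\in G$ are those with nonzero exponent, and $\mathrm{var}(g)$ is the set of variables they contain.

**Definition 3.1 (Summation system).** A *summation system* on $G$ is an equivariant family of partial maps $\Sigma_y:G\rightharpoonup G$, one for each variable $y$, satisfying the following.

- **(S1)** $\Sigma_y1=1$, and $\mathrm{var}(\Sigma_yg)\subseteq\mathrm{var}(g)\setminus y$ whenever $\Sigma_yg$ is defined.
- **(S2)** If $y\notin\mathrm{var}(h)$, then $\Sigma_y(gh)=(\Sigma_yg)h$, each side being defined when the other is.
- **(S3)** If $y\ne z$ and both $\Sigma_yg$ and $\Sigma_zg$ are defined, then $\Sigma_z\Sigma_yg$ and $\Sigma_y\Sigma_zg$ are defined and equal.

The system is *total* if each $\Sigma_y$ is defined everywhere.

Write $g_y$ for the part of $g$ formed by the primes containing $y$. By (S2), it is enough to specify $\Sigma_y$ on elements of the form $g_y$.

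Also, (S3) need only be checked when some prime of $g$ contains both $y$ and $z$. Otherwise $g=g_yg_zh$ with $h$ containing neither variable, and (S1) and (S2) show that both orders give $(\Sigma_yg_y)(\Sigma_zg_z)h$.

**Proposition 3.2.** *A total summation system defines a system of laws by*
$$P(X)=\{p\in G:\mathrm{var}(p)\subseteq X,\ \Sigma_Xp=1\},\qquad p|_Y=\Sigma_{X\setminus Y}p,\qquad p\bowtie q=\frac{pq}{p|_{X\cap Y}}.$$
*If $i\perp j\mid K$ in a law $\psi$, with $i,j\notin K$, then no prime of $\psi|_{Kij}$ contains both $i$ and $j$.*

*Proof.* By (S3), iterated sums do not depend on their order. Put $m=p|_{X\cap Y}$. For $X\cap Y\subseteq Z\subseteq Y$, (S2) gives
$$\Sigma_{Y\setminus Z}(pq/m)=p\,(q|_Z)/m.$$
This is (L2). The case $Z=X\cap Y$ shows that $p\bowtie q$ is a law with marginal $p$. Axiom (L3) follows by cancelling $q|_Z$, and the other requirements are immediate.

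For the last claim, no prime of $\psi|_{Ki}\,\psi|_{Kj}/\psi|_K$ contains both $i$ and $j$. ∎

### 3.2 Completing a summation system

Conditioning introduces quotients, which must then be summed and divided by in their turn. We now show that this process can always be continued consistently. The argument is a free completion of a partial algebra, in the manner of Evans [5], with bound variables treated as in [15].

**Theorem 3.3.** *Every summation system extends to a total summation system on a larger set of primes. In particular, distinct elements of $G$ remain distinct.*

*Proof.* We construct an extension $G'$ in which every element of $G$ can be summed over every variable. Repeating the construction countably often and taking the union then proves the theorem.

*Normal forms.* An *expression* is a pair $(Y,g)$, where $Y$ is a finite set of *bound* variables and $g\in G$. We think of it as the unevaluated sum $\Sigma_Yg$. Its *free* variables are $\mathrm{var}(g)\setminus Y$. Two expressions are *equivalent* if they differ by a permutation fixing the free variables.

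When $y\in Y$ and $\Sigma_yg$ is defined, the expression $(Y,g)$ *reduces* to $(Y\setminus y,\Sigma_yg)$. Reduction terminates, and is locally confluent by (S3). Each expression therefore has a unique irreducible form $\mathrm{nf}(Y,g)$, by Newman's lemma [13]. Reduction is equivariant and creates no free variables, so $\mathrm{nf}$ respects equivalence.

Let $M$ be the set of equivalence classes of irreducible expressions. To multiply two classes, choose representatives such that no bound variable of either appears in the other, and put
$$(Y,g)(Y',g')=(YY',gg').$$
The result is irreducible by (S2). Thus $M$ is a commutative monoid, containing $G$ as the expressions with no bound variables.

*Factorisation.* Given an irreducible $(Y,g)$, join two bound variables when some prime of $g$ contains both. Call the expression *connected* if this graph is nonempty and connected and every prime of $g$ contains a bound variable. Let $\mathcal Q$ be the set of connected classes.

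In a general irreducible expression, each prime either contains no bound variable or belongs to exactly one component of the graph. The expression is therefore the product of an element of $G$ and of its components, which are irreducible by (S2). Conversely, primes from different connected factors of a product cannot cancel, since they contain different bound variables. Hence $M$ is the direct product of $G$ and the free commutative monoid on $\mathcal Q$.

Let $G'$ be the free abelian group on $\mathcal P\sqcup\mathcal Q$, where the variables of a new prime are its free variables. Then $G\subseteq M\subseteq G'$, and for $m\in M$ the set $\mathrm{var}(m)$ consists of the free variables of $m$.

*Summation on $M$.* Choosing a representative with $y\notin Y$, define
$$\Sigma_y(Y,g)=\mathrm{nf}(Yy,g).$$
This is equivariant, extends the given summation, and satisfies (S1). It satisfies (S3) because both iterated sums equal $\mathrm{nf}(Yyz,g)$.

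For (S2), let $h=(Y',g')$ with $y\notin\mathrm{var}(h)$, and choose all bound variables fresh. By (S2) in $G$, every sequence of reductions of $(Yy,g)$ can also be performed on $(YyY',gg')$. A maximal such sequence ends at $\mathrm{nf}(Yy,g)\cdot h$, which is irreducible.

*Summation on $G'$.* Declare $\Sigma_yg$ to be defined when $g=mh$ for some $m\in M$ and $h\in G'$ with $y\notin\mathrm{var}(h)$, and put $\Sigma_yg=(\Sigma_ym)h$.

To see that this is well defined, suppose $mh=m'h'$. Choose a product $n$ of new primes, none containing $y$, such that $hn,h'n\in M$. By (S2) in $M$,
$$(\Sigma_ym)hn=\Sigma_y(mhn)=(\Sigma_ym')h'n,$$
and we cancel $n$. Axiom (S2) in $G'$ follows at once.

Finally, write $g=mh$ with $h$ the part of $g$ formed by the new primes of negative exponent. Then $\Sigma_yg$ is defined exactly when $y\notin\mathrm{var}(h)$. With this factorisation, (S1) and (S3) for $g$ follow from the same properties of $m$. ∎

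### 3.3 Application: representing daggers by Bayesian inversion

A *dagger semicategory* $\mathcal A$ is a dagger category that is not required to have identities. We write composition from left to right. It *has zeros* if each hom-set contains an element $0$, these elements being absorbing for composition and preserved by the dagger. Zeros can always be adjoined.

Let $\mathcal A$ be small and have zeros, and take its objects as sorts. For distinct variables $x,y$ and nonzero $a\in\mathcal A(\bar x,\bar y)$, introduce a *binary prime*
$$\langle x,a,y\rangle=\langle y,a^\dagger,x\rangle,$$
containing $x$ and $y$. When $a=0$ or $x=y$, we set $\langle x,a,y\rangle=1$.

We define $\Sigma_yg$ exactly when $g_y$ is a product of at most two binary primes, a square counting as two. The rule is
$$\Sigma_y\,\langle x,a,y\rangle\langle y,b,z\rangle=\langle x,ab,z\rangle\qquad(x,z\ne y).\tag{3.1}$$
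Taking $a$ or $b$ to be zero covers products of fewer than two primes, whose sum is $1$. The rule does not depend on the order of the two primes, since $(ab)^\dagger=b^\dagger a^\dagger$.

**Lemma 3.4.** *Rule (3.1) defines a summation system.*

*Proof.* Only (S3) needs checking. Suppose that $g$ can be summed over both $y$ and $y'$, and that some prime of $g$ contains both. We may omit factors containing neither.

If the two variables share two primes, counted with multiplicity, then $g=\langle y,a,y'\rangle\langle y',b,y\rangle$, and both orders of summation give $1$. Otherwise
$$g=\langle x,a,y\rangle\langle y,b,y'\rangle\langle y',c,z\rangle,$$
where $x,z\notin\{y,y'\}$ and $a,c$ may be zero. Both orders then give $\langle x,abc,z\rangle$. ∎

In a Markov category with conditionals, a *coupling* of two states is a joint state having them as marginals. Couplings compose by taking the conditional product and discarding the middle variable. Swapping the two outputs is Bayesian inversion [2, 8].

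**Theorem 3.5.** *Let $\mathcal A$ be a small dagger category. There is a Markov category with conditionals, a state $p_i$ in it for each object $i$ of $\mathcal A$, and a coupling $\gamma(a)$ of $p_i$ and $p_j$ for each $a:i\to j$, such that $\gamma$ is injective on hom-sets, preserves composition, and takes the dagger to Bayesian inversion.*

*Proof.* Adjoin zeros, and apply Lemma 3.4, Theorem 3.3, Proposition 3.2 and Theorem 2.4 in turn. Let $p_i$ be the law $1$ on a variable of sort $i$, and let $\gamma(a)=\langle x,a,y\rangle$ with $x\ne y$. Distinct parallel morphisms give distinct primes. Composition is preserved by (3.1), and the dagger by the definition of the primes. ∎

The identities of $\mathcal A$ are sent to idempotent couplings, not to diagonal ones.

## 4. The Structure of Realisable Sets

We now use formal densities to realise prescribed sets of statements. We then examine how rare realisable sets are, and how hard they are to recognise.

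### 4.1 Statements of order at most one

If $(i,j|h)$ holds, the mechanism from $i$ to $j$ is the composite of those from $i$ to $h$ and from $h$ to $j$. This is the Chapman–Kolmogorov equation. If $(i,j)$ holds, the mechanism forgets its input, and so does any composite involving it. The following definition records these two observations.

**Definition 4.1 (Path-closed).** Let $S$ be a set of statements of order at most one. A *path* is a sequence of at least two elements of $N$ in which consecutive entries differ. Two paths are *equivalent*, written $w\sim w'$, if they are related by a sequence of replacements of consecutive entries
$$ihj\ \longleftrightarrow\ ij\qquad\text{with }(i,j|h)\in S.$$
A path is *null* if it is equivalent to one with consecutive entries $i,j$ such that $(i,j)\in S$. We call $S$ *path-closed* if $(i,j)\in S$ whenever the path $ij$ is null.

**Lemma 4.2.** *Let $\psi$ be a disintegrable state satisfying $S$. If the path $ij$ is null, then $(i,j)$ holds in $\psi$.*

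*Proof.* For distinct $i,j$, choose $k_{ij}$ with $\psi|_{ij}=\psi|_i\rhd k_{ij}$. Let $k_w$ be the composite of these maps along a path $w$. For parallel maps out of $D_i$, write $f\approx g$ if $\psi|_i\rhd f=\psi|_i\rhd g$.

This relation is preserved by postcomposition. It is also preserved by precomposition with $k_{hi}$: Lemma 1.2 gives $\psi|_{hi}\rhd f=\psi|_{hi}\rhd g$, and we discard $i$.

If $(i,j|h)\in S$, then (1.3) gives $\psi|_{hij}=\psi|_i\rhd k_{ih}\rhd k_{hj}$. Discarding $h$ shows that $k_{ij}\approx k_{hj}\circ k_{ih}$. Hence $w\sim w'$ implies $k_w\approx k_{w'}$.

If $(i,j)\in S$, then $k_{ij}\approx\psi|_j\circ\mathrm{del}$. Each $k_{hi}$ carries $\psi|_h$ to $\psi|_i$, and the unit is terminal. Therefore every null path $w$ ending at $j$ satisfies $k_w\approx\psi|_j\circ\mathrm{del}$. For $w=ij$ this says that $(i,j)$ holds. ∎

For graphoids there is no other obstruction, however often we condition.

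**Theorem 4.3.** *Let $S$ be a graphoid whose statements have order at most one. The following are equivalent:*

1. *$S$ is realisable;*
2. *$S$ is weakly realisable;*
3. *$S$ is path-closed.*

*Proof.* The first condition implies the second by definition, and the second implies the third by Lemma 4.2. Suppose that $S$ is path-closed.

Let $\mathcal A$ have objects $N$. Its morphisms from $i$ to $j$ are a zero and the equivalence classes of non-null paths from $i$ to $j$. Composition is concatenation, a null result being read as zero, and the dagger is reversal. A path with a null subpath is null, so $\mathcal A$ is a dagger semicategory with zeros. Writing $t_{ij}$ for the morphism given by the path $ij$, we have
$$t_{ij}=0\iff(i,j)\in S,\qquad\qquad t_{ih}t_{hj}=t_{ij}\ \text{ for }(i,j|h)\in S.\tag{4.1}$$

*The densities.* Start with the binary primes of $\mathcal A$. For each set $X$ of variables of distinct sorts, define $\psi_X$ as follows.

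- If $|X|\le1$, put $\psi_X=1$.
- If $X=\{x,y\}$, put $\psi_X=\langle x,t_{\bar x\bar y},y\rangle$.
- If $X=\{x,y,z\}$ and $(\bar x,\bar z|\bar y)\in S$, put $\psi_X=\psi_{xy}\psi_{yz}$.
- In every other case, let $\psi_X$ be a new prime $[X]$ with variables $X$.

The third clause is unambiguous. For if also $(\bar x,\bar y|\bar z)\in S$, the intersection rule gives $\psi_{xy}=\psi_{xz}=1$, and both definitions yield $\psi_{yz}$.

*The summation.* To rule (3.1) add the rule $\Sigma_y[X]=\psi_{X\setminus y}$ for $y\in X$. Then
$$\Sigma_y\psi_X=\psi_{X\setminus y}\qquad\text{for all }y\in X.\tag{4.2}$$
For the middle variable in the third clause, this follows from (3.1) and (4.1). All other cases are immediate from the rules.

The only case of (S3) not already treated is that in which $y$ and $y'$ share a prime $[X]$. Then $g=[X]h$, with $h$ containing neither variable, and by (4.2) both orders give $\psi_{X\setminus yy'}h$. So we have a summation system.

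Complete it by Theorem 3.3. By (4.2), $\psi_N$ is a law whose marginals are the $\psi_X$. By Proposition 3.2 and Theorem 2.4, it is a state in a Markov category with conditionals. It satisfies $S$ by construction.

*No other statement holds.* Let $(i,j|K)\notin S$. By Proposition 3.2, it suffices to find a prime of $\psi_{Kij}$ containing both $i$ and $j$. If $K$ is empty, (4.1) provides one. If $\psi_{Kij}=[Kij]$, this is one.

Otherwise $K=\{h\}$ and a different statement of $S$ lies on $hij$. By symmetry, suppose it is $(i,h|j)$, so that $\psi_{hij}=\psi_{ij}\psi_{jh}$. If $(i,j)$ were in $S$, the semigraphoid rule would put $(i,j|h)$ in $S$. Hence $t_{ij}\neq0$, and $\psi_{ij}$ is the required prime. ∎

**Example 4.4 (A graphoid with no realisation).** The statements
$$(a,d|c),\quad(a,c|b),\quad(b,d|c),\quad(b,d)$$
form a graphoid. But $ad\sim acd\sim abcd\sim abd$, so $ad$ is null, and the set is not weakly realisable. For discrete random variables, the implication to $(a,d)$ is among the known four-variable rules [23].

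**Example 4.5 (A rule that conditionals cannot prove).** The statements
$$(a,b_1|b_2),\quad(a,b_2|b_3),\quad(a,b_3|b_1)$$
form a graphoid with no null paths, so they are realisable. Yet they imply $(a,b_2|b_1)$ both for probability distributions and for relations. This is an instance of the cyclic rules of [17, 21], and the reasons are short.

For a bounded measurable function $f$ of $a$, the first statement gives
$$\|\mathbb E[f|b_1]\|_2\le\|\mathbb E[f|b_1b_2]\|_2=\|\mathbb E[f|b_2]\|_2.$$
Continuing round the cycle forces equality, so $\mathbb E[f|b_1]=\mathbb E[f|b_1b_2]$.

For a tuple in a relation, let $A_K$ be the set of values of $a$ compatible with its entries in $K$. Then $A_{b_1}\supseteq A_{b_1b_2}=A_{b_2}$, and the cycle again forces equality.

Thus stochastic and relational models, even taken together, satisfy strictly more rules than can be derived from conditionals.

### 4.2 Statements of higher order

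The same method applies in each single order.

**Theorem 4.6.** *Let $S$ be a set of statements, all of the same order $k$, no two of which lie on the same set. Then $S$ is realisable.*

*Proof.* For $k\le1$, the set $S$ is a path-closed graphoid. Let $k\ge2$.

Take a prime $[X]$ for every set $X$ of variables with $2\le|X|\le k+1$. Take one also for every larger set of variables of distinct sorts on whose sorts no statement of $S$ lies. Put $\psi_X=[X]$ in these cases, and $\psi_X=1$ if $|X|\le1$. For $(i,j|K)\in S$ put $\psi_{Kij}=[Ki][Kj]/[K]$, and likewise for its renamings.

Besides $\Sigma_y1=1$, we declare
$$\Sigma_y[X]=\psi_{X\setminus y}\quad(y\in X),\qquad\qquad\Sigma_y\frac{[Bxy][Byz]}{[By]}=[B\cup\{x,z\}].$$
In the second rule $|B|=k-1$, $y\notin B$ and $x,z\notin By$, with $x=z$ allowed. Its left side determines $B$ and $\{x,z\}$. Equation (4.2) follows from these rules.

For (S3), suppose $g$ can be summed over $y$ and $y'$, and that these variables share a prime. Up to exchanging them and omitting factors containing neither, $g$ has one of the following forms. In the last three rows $y,y'\notin B$ and $x,z\notin Byy'$.

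| $g$ | Sum in either order |
|---|---|
| $[X]$ | $\psi_{X\setminus yy'}$ |
| $[Bxy][Byz]/[By]$, with $y'\in B$ | $\psi_{(B\setminus y')\cup\{x,z\}}$ |
| $[Bxy][Byy']/[By]$ | $[Bx]$ |
| $[Bxy][Byy'][By'z]/([By][By'])$ | $[B\cup\{x,z\}]$ |
| $[Byy']^2/([By][By'])$ | $1$ |

Indeed, the first row arises when both sums use the first rule. Otherwise suppose that $y$ uses the second, with set $B$. If $y'\in B$ we obtain the second row. If not, the only shared prime is $[Byy']$. Then either $y'$ uses the first rule, giving the third row, or its denominator is a $k$-element subset of $Byy'$ that avoids $y$. That subset must be $By'$, giving the last two rows.

As before, $\psi_N$ becomes a state satisfying $S$ in a category with conditionals. If $(i,j|K)\notin S$, then either $\psi_{Kij}$ is prime or one of the two primes in its numerator contains both $i$ and $j$. So the statement fails. ∎

In particular, for $|N|=n\ge4$ there are at least $2^{\binom n{\lfloor n/2\rfloor}}$ realisable sets. Nevertheless they are rare among semigraphoids.

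**Theorem 4.7.** *On $n\ge3$ variables there are at most $n^{n2^{n-1}}$ weakly realisable sets, and at least $2^{\binom n2 2^{n-3}}$ semigraphoids. The proportion of semigraphoids that are weakly realisable therefore tends to zero as $n\to\infty$.*

*Proof.* Let $\psi$ be disintegrable and fix $j\in N$. For each $K\subseteq N\setminus j$, choose $c_K$ with $\psi|_{Kj}=\psi|_K\rhd c_K$. Let $\varphi_K=\psi\rhd c_K$, the output of $c_K$ being a fresh variable of sort $j$.

By (1.3), the statement $(i,j|K)$ holds exactly when $\psi|_{Ki}\rhd c_{Ki}=\psi|_{Ki}\rhd c_K$. By Lemma 1.2 and marginalisation, this is equivalent to
$$\varphi_{Ki}=\varphi_K.\tag{4.3}$$

Regard $(i,j|K)$ as the edge from $K$ to $Ki$ in the cube of subsets of $N\setminus j$. Choose a rooted spanning forest of the graph formed by the statements that hold. By (4.3), a statement holds exactly when its ends lie in the same tree.

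Such a forest is specified by telling each of the $2^{n-1}$ vertices either that it is a root or which of its $n-1$ neighbours is its parent. There are thus at most $n^{2^{n-1}}$ possibilities for each $j$, which gives the upper bound.

For the lower bound, the premises of the semigraphoid rule have adjacent orders. Hence every subset of the $\binom n22^{n-3}$ statements of even order is a semigraphoid. ∎

**Remark 4.8.** Intersection cannot be dropped from Theorem 4.3. The six statements $(a,b_i|b_j)$, for distinct $i,j\in\{1,2,3\}$, form a hexagon in the cube associated with $a$. Any five of them are a path-closed semigraphoid, but by (4.3) they imply the sixth in every disintegrable state.

### 4.3 The complexity of realisability

We use the theorem of Novikov and Boone in the following form: there is a finitely presented group $\Gamma$ such that the halting problem many-one reduces to the question of whether a given word equals $1$ in $\Gamma$ [16, Chapter 12].

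**Theorem 4.9.** *Deciding whether a finite set of statements is realisable is $\Pi^0_1$-complete. Deciding whether it implies a given statement in all Markov categories with conditionals is $\Sigma^0_1$-complete. Both results hold already for graphoids whose statements have order at most one. Weak realisability is also undecidable.*

*Proof.* The upper bounds follow from Theorem 2.5.

Given a word in the generators of $\Gamma$, present $\Gamma$ as a semigroup, with a letter $u$ for the identity and a letter $v$ for the word. By naming prefixes and duplicating letters, arrange that every relation has the form $a=c$ or $ab=c$, with distinct letters. We construct a graphoid $S$ that is path-closed exactly when $u\ne v$ in $\Gamma$.

*The statements.* Let $N$ consist of the letters, the relations, and seven further elements $h_0,h_1,h_2,h_3,x,x',y$. Write
$$F(r;z_1,\dots,z_m)=\{(r,z_{l+1}|z_l):1\le l<m\}.$$
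These statements make $rz_1\cdots z_m\sim rz_m$. Let $S$ contain:

- $F(h_0;h_1,a)$ and $F(a;h_2,h_3)$, for each letter $a$;
- $F(h_1;r,a)$ and $F(r;a,h_2)$, whenever the single letter $a$ is a side of the relation $r$;
- $F(h_1;r,a)$ and $F(r;a,h_3,h_0,b,h_2)$, whenever $ab$ is a side of the relation $r$;
- $F(x;h_1,u,h_2,y)$, $F(x';x,h_1,v,h_2,y)$ and $(x,y)$.

No two of these statements lie on the same set. The only one of order zero is $(x,y)$, and the only other one involving both $x$ and $y$ is $(x,y|h_2)$. Neither rule of Definitions 1.3 has both its premises in $S$, so $S$ is a graphoid.

*Suppose that $u=v$.* To a word $a_1\cdots a_m$ assign the path
$$h_1a_1h_2\,h_3h_0\,h_1a_2h_2\,h_3h_0\cdots h_1a_mh_2.$$
The path of either side of a relation $r$ is equivalent to $h_1rh_2$. For a side $a$ this is because $h_1ah_2\sim h_1rah_2\sim h_1rh_2$. For a side $ab$ we have
$$h_1ah_2h_3h_0h_1bh_2\sim h_1ah_3h_0bh_2\sim h_1rah_3h_0bh_2\sim h_1rh_2.$$
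Words equal in $\Gamma$ therefore have equivalent paths. In particular,
$$x'y\sim x'xh_1vh_2y\sim x'xh_1uh_2y\sim x'xy,$$
so $x'y$ is null. Hence $S$ is not path-closed, and by Lemma 4.2 it implies $(x',y)$.

*Suppose that $u\neq v$.* We label each ordered pair of distinct elements of $N$ by a partial bijection $\lambda$ of $\Gamma$, reversed pairs receiving inverse labels. Group elements act by right multiplication, and we compose from left to right. Put
$$\lambda(h_0,h_1)=\lambda(h_2,h_3)=\lambda(h_3,h_0)=\lambda(a,h_2)=\lambda(a,h_3)=\lambda(h_1,r)=\lambda(x',x)=1,$$
$$\lambda(h_0,a)=\lambda(h_1,a)=a,\qquad\lambda(x,h_1)=\mathrm{id}_{\{1\}},\qquad\lambda(h_2,y)=\mathrm{id}_{\Gamma\setminus\{u\}}.$$
Put $\lambda(r,a)=a$ when $a$ begins a side of $r$.

For each set $F$ above with first argument $r$, $x$ or $x'$, label the remaining pairs from that argument by the products along its list. Only the pairs $(r,h_2)$ are labelled twice, and the two labels agree because $r$ holds in $\Gamma$. Give all other pairs the label $1$.

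Now $\lambda(i,h)\lambda(h,j)=\lambda(i,j)$ for every $(i,j|h)\in S$, so equivalent paths have the same product of labels. The label $\lambda(x,y)$ is the empty map, so every null path has the empty map as its product.

Every other unordered pair has a nonempty label. In particular, $\lambda(x',y)$ sends $1$ to $v$. Hence $S$ is path-closed. By Theorem 4.3 it is realisable, and so it does not imply $(x',y)$.

Thus $S$ is realisable, or equivalently weakly realisable, exactly when $u\ne v$. It implies $(x',y)$ exactly when $u=v$. ∎

In particular, no finite list of rules like those of Definitions 1.3 characterises realisability. The calculus of Theorem 2.5 escapes this limitation because its terms may use arbitrarily many copies of each variable.

## Further Directions

We have characterised the sets of independences whose causal theory has an exact model in a Markov category with conditionals. The characterisation by a calculus holds in all orders, but we have reduced it to a rule about paths only for graphoids of order at most one. A natural next step is to remove the intersection hypothesis. By Remark 4.8, the answer must include the equalities of mechanisms expressed by (4.3).

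We also do not know whether every weakly realisable set is realisable. A positive answer would mean that, for proving independences, it is never necessary to condition any state other than the given one and its marginals.

Finally, the categories constructed here are syntactic, and Example 4.5 shows that they can violate a rule shared by probability and relations. It would be useful to find a structural axiom for Markov categories that holds in both settings and yields the cyclic rules. Theorem 3.3 offers a way to construct counterexamples when testing such an axiom.
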